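# Ordering Saturates While Coverage Recovers: Ancillary Leakage for Any Number of Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

When a shared normalization uncertainty is encoded in a covariance matrix built from the data, the resulting confidence belt accepts different experiments from the exact one, even after both are calibrated. For a fixed number $N$ of measurements, Dorigo found that the probability $D_{\rm ord}$ of conflicting decisions is of first order in the total relative uncertainty $\lambda$, and that coverage defects are of second order. We determine $D_{\rm ord}$ for all $N$ simultaneously, with a relative error $O(\lambda)$ that is uniform in $N$, in the individual errors, and in the normalization fraction.

The known linear law is the first of three regimes. At 68.27% confidence the discrepancy reaches a plateau at 31.7%, overshoots it with a sharp limiting maximum of about 34.1%, and then returns to it. On the plateau the mean ancillary-conditioned coverage defect can be smaller than any prescribed power of $\lambda$.

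We also prove that exactly coverage-blind points exist at finite $\lambda$, and that the calibrated procedure has a negatively biased relevant subset for every $N$ and every size of the uncertainties. The approach to the plateau extends to arbitrary smooth changes of variable.

## 1. Introduction

Fits in particle and nuclear physics combine anything from two to many thousands of data points that share a luminosity or a flux. The common uncertainty usually reaches the fit as a covariance matrix, which is often evaluated at the measured values. We ask how far the resulting confidence decisions depart from those of the full model when no restriction is placed on the number of points.

The effect on the fitted value is known as Peelle's Pertinent Puzzle (PPP). D'Agostini showed that a fractional normalization uncertainty $s$ lowers the average of $N$ measurements by a factor of about $1/[1+(N-1)s^2]$, so that the bias overtakes the uncertainty when $N$ is of order $1/s$ [1]. Ball et al. [2] and Neudecker, Frühwirth and Leeb [3] analyzed this bias and gave prescriptions that remove it.

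Dorigo recently moved the question from estimates to confidence decisions [4]. He compared the likelihood-ratio belts [5] of the exact and covariance-based likelihoods, each calibrated to the same coverage, through the probability $D_{\rm ord}$ that they disagree about the true value. (Bar-Lev and Hoessly use the same measure to compare exact two-sided tests [6].) Let $\lambda$ be the total relative uncertainty, $\beta$ the fraction of $\lambda^2$ due to normalization, and $\phi$ the standard normal density. At 68.27% confidence and fixed $N$, his result for the PPP construction is

$$
D_{\rm ord}=2\phi(1)\,\beta\,(N-1)\,\lambda+o(\lambda),
\qquad \text{coverage defects}=O(\lambda^2). \tag{1}
$$

For $N\ge3$ he located points where the leading coverage coefficient vanishes. He also treated Box–Cox transformations of two measurements, and gave numerical evidence for a relevant subset. To our knowledge these are the strongest results available on the problem.

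**Why the number of measurements matters.** The remainder in Eq. (1) is not controlled as $N$ grows. With a dominant 5% normalization uncertainty, the leading term exceeds one at fifty measurements. Nor does the known bias determine the answer, because calibration enlarges the displaced belt until its coverage is restored. One has to find which experiments the enlarged belt contains.

**Main findings and consequences.** We prove four results.

(i) A single formula gives $D_{\rm ord}$ for every $N$, with uniform relative error $O(\lambda)$ (Theorem 1). It identifies the range of validity of Eq. (1) and the worst case over all $N$.

(ii) The coverage diagnostics obey uniform laws as well (Theorem 2). For conditional coverage, the separation of $\lambda$ from $\lambda^2$ in Eq. (1) widens to a separation of a constant from any power of $\lambda$. For fixed-threshold coverage there are exact blind points, which at 90% or 95% confidence occur even for $N=2$.

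(iii) A negatively biased relevant subset always exists (Theorem 3). No small-uncertainty assumption is needed.

(iv) For every smooth representation, data-centered or model-centered, the same saturation curve holds up to $N$ of order $1/\lambda$ (Theorem 4).

**Consequences for experimental practice.** An analyst may calibrate a covariance-based belt with toys and then check its coverage in bins of goodness of fit. Both steps can succeed to high accuracy while almost one experiment in three receives a different decision from the exact one.

**Plan of the paper.** Section 2 sets up the model. Section 3 asks how large the ordering mismatch becomes, and Section 4 asks how much of it coverage can see. Sections 5 and 6 treat relevant subsets and nonlinear representations, and Section 7 draws the practical lessons. The proofs are in the appendices.

## 2. The measurement problem and its two ancillary scales

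We use the model of Ref. [4],

$$
X_i=\mu(1+s\xi)+\sigma_i\xi_i,\qquad i=1,\dots,N, \tag{2}
$$

where $N\ge2$, the numbers $\mu,s,\sigma_i$ are positive, and $\xi,\xi_1,\dots,\xi_N$ are independent standard normals. Put $\nu=N-1$ and

$$
\tau^{-2}=\sum_i\sigma_i^{-2},\qquad m=\tau^2\sum_i\frac{x_i}{\sigma_i^2},\qquad H=\sum_i\frac{(x_i-m)^2}{\sigma_i^2}. \tag{3}
$$

The weighted mean $m$ is normal with mean $\mu$ and variance $v(\mu)=\tau^2+s^2\mu^2$. It is independent of the ancillary statistic $H\sim\chi^2_\nu$.

The exact likelihood-ratio statistic $q_E$ is the excess of $(m-\mu)^2/v(\mu)+\log v(\mu)$ over its minimum in $\mu$. The PPP construction uses instead the covariance $\widehat V_x=V_{\rm stat}+s^2xx^{\mathsf T}$, where $V_{\rm stat}={\rm diag}(\sigma_i^2)$. By the Sherman–Morrison identity its likelihood-ratio statistic is [4]

$$
q_A=\frac{(m-k\mu)^2}{k\,(\tau^2k+s^2m^2)},\qquad k=1+s^2H. \tag{4}
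$$

Both minimizations are over all real $\mu$. Restricting them to positive values would affect only outcomes with $m\le0$.

Let $\Phi$ be the standard normal distribution function. We fix a confidence level $\gamma=2\Phi(z)-1$ with $z\ge1$, and write $\zeta=\Phi^{-1}(\gamma)\in(0,z)$. The calibrated regions $A_E$ and $A_A$ consist of the outcomes for which the corresponding statistic is at most its own $\gamma$-quantile under the true model. The three diagnostics are

$$
\begin{aligned}
D_{\rm ord}&=\mathbb P(A_A\triangle A_E),\\
D_{\rm fix}&=\mathbb P(q_A\le z^2)-\mathbb P(q_E\le z^2),\\
\delta_{\rm cond}(H)&=\mathbb P(A_A\mid H)-\gamma .
\end{aligned}\tag{5}
$$

Equal coverage implies $D_{\rm ord}=2\mathbb P(A_A\setminus A_E)=2\mathbb P(A_E\setminus A_A)$.

Except in Section 5 and Appendix D, we choose units in which the true value is $\mu=1$. Then

$$
\lambda^2=s^2+\tau^2,\qquad \beta=s^2/\lambda^2=1-\alpha,\qquad m=1+\lambda Z,\qquad Z\sim\mathcal N(0,1). \tag{6}
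$$

With $a=\nu s^2$, the ancillary acts through two scales:

$$
\boxed{\;t=\nu\beta\lambda,\qquad b=\sqrt{2\beta a}\;\frac{1+(1-\beta/2)a}{(1+a)^2}.\;} \tag{7}
$$

The first is the average displacement of the belt, in standard deviations of $m$. The second will turn out to be the weight of fluctuations of $H$, relative to those of $m$, in the ranking of outcomes. While $t$ grows indefinitely with $N$, the scale $b$ rises and then falls.

For the PPP construction, **every implied constant depends only on $\gamma$**, and also on $n$ when we write $O_n$. We assume $\lambda\le\lambda_0$ for a sufficiently small $\lambda_0(\gamma)>0$. In particular, neither the constants nor $\lambda_0$ depend on $N$, $\beta$ or the $\sigma_i$.

## 3. Ordering mismatch for any number of measurements

### 3.1 The uniform law

Let $K(x,r)=\Phi(x+r)-\Phi(x-r)$, and define $r(t)$ by $K(t,r(t))=\gamma$. This is the folded-normal critical value familiar from bias-aware confidence intervals [7]. We need two functions:

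$$
\Psi(t)=2\big[\Phi(t+r(t))-\Phi(z)\big], \tag{8}
$$

$$
\Theta(b)=\frac2\pi\int_0^{\arctan b}\exp\!\Big(-\frac{z^2+\zeta^2}{2\sin^2\theta}\Big)\sinh\!\Big(\frac{z\zeta\cos\theta}{\sin^2\theta}\Big)\,d\theta. \tag{9}
$$

The function $\Psi$ increases from $0$ to $1-\gamma$, with initial slope $2\phi(z)$. The function $\Theta$ is increasing, and vanishes faster than any power of $b$ as $b\to0$.

**Theorem 1.** *Uniformly over all $N\ge2$, all statistical errors, and all $0<\beta<1$,*

$$
\boxed{\;D_{\rm ord}=\Big[\Psi\big(t+(z^2-1)\beta\lambda\big)+\Theta(b)\Big]\,\big(1+O(\lambda)\big).\;} \tag{10}
$$

The proof is in Appendix B, where we also show that the order of the error term is attained.

### 3.2 Growth, plateau and overshoot

To read Eq. (10), take $z=1$ and let $\lambda\to0$, with $N$ and $\beta$ varying arbitrarily.

For $t\to0$ we recover Eq. (1). Since $\Psi(t)<2\phi(1)t$ for every $t>0$, the ratio of $D_{\rm ord}$ to the linear prediction tends to one *if and only if* $t\to0$. The departure is rapid:

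| $t$ | 0.1 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $2\phi(1)t$ | 0.048 | 0.242 | 0.484 | 0.968 |
| $\Psi(t)$ | 0.048 | 0.214 | 0.305 | 0.317 |

For $t\to\infty$ and $b\to0$, the discrepancy tends to $1-\gamma\simeq0.317$. Calibration has moved one edge of the belt so far out that it is almost never reached. The nominally two-sided construction then acts as the one-sided test $Z\ge-\zeta$.

When $Ns^2$ and $\beta$ are of order one, fluctuations of $H$ move the remaining edge by an amount comparable to the spread of $m$. This adds the term $\Theta(b)$. For still larger $N$ the statistic $H$ concentrates, $b$ decreases, and the plateau is recovered. Thus $D_{\rm ord}$ is not monotone in $N$.

The supremum of $b$ is approached as $\beta\to1$ at $a=(\sqrt{17}-3)/2$, and equals $b_*=0.5566\ldots$ (Appendix A). There $t=a/\lambda\to\infty$, so for every $z\ge1$

$$
\boxed{\;\lim_{\lambda\to0}\ \sup_{N,\beta}D_{\rm ord}=1-\gamma+\Theta(b_*).\;} \tag{11}
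$$

At $z=1$, quadrature of Eq. (9) gives approximately $0.341$ for the right-hand side.

## 4. How much of the mismatch can coverage see?

**Theorem 2.** *With the same uniformity as in Theorem 1,*

$$
\boxed{\;D_{\rm fix}=K(t,z)-\gamma+O(\lambda).\;} \tag{12}
$$

*For $t\le1$ one has more precisely*

$$
D_{\rm fix}=z\phi(z)\,s^2\Lambda_\nu\,(\beta_\nu-\beta)+O\big(t(t+\lambda)^2\big), \tag{13}
$$

*where*

$$
\Lambda_\nu=\nu^2+(2z^2+1)\nu+z^4-z^2-3,\qquad \beta_\nu=\frac{2\nu+z^2-1}{\Lambda_\nu}. \tag{14}
$$

*Moreover, for all $t$ and every $n\ge1$,*

$$
\boxed{\;\mathbb E|\delta_{\rm cond}(H)|=O\big(b\min\{1,t+\lambda\}\big)+O_n(\lambda^n).\;} \tag{15}
$$

At fixed $N$ both $t$ and $b$ are $O(\lambda)$, and both diagnostics are $O(\lambda^2)$. At $z=1$, Eq. (13) has the coefficient found in Ref. [4]. The theorem and the consequences in Section 4.1 are proved in Appendix C.

### 4.1 Exactly blind points

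One has $\beta_\nu<1$ for every $N\ge3$, and also for $N=2$ when $z^4>2$. In all these cases, and for every $\lambda\le\lambda_0$, there is a physical $\beta$ at which $D_{\rm fix}$ is *exactly* zero. Every such point satisfies

$$
\boxed{\;\beta=\beta_\nu\big(1+O(\lambda)\big),\qquad D_{\rm ord}=2\phi(z)\,\beta_\nu(\nu+z^2-1)\,\lambda\,\big(1+O(\lambda)\big).\;} \tag{16}
$$

The absence of a two-measurement PPP blind point in Ref. [4] is therefore tied to the confidence level used there. At 95% confidence there is one near $\beta=0.275$.

Blindness of this kind has a limit, since for all $N$ and $\beta$

$$
D_{\rm ord}=O\big(\lambda+|D_{\rm fix}|^{1/2}\big). \tag{17}
$$

Equation (16) shows that the term $\lambda$ cannot be removed.

### 4.2 A finite mismatch that conditioning misses

No bound like Eq. (17) holds for conditional coverage. Fix $\beta$ and $n\ge1$, and take $\nu\ge\lambda^{-2n-2}$. Then $b\le\sqrt{2/\nu}/\lambda=O(\lambda^n)$, and the two theorems give, as $\lambda\to0$,

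$$
\boxed{\;D_{\rm ord}=1-\gamma+O(\lambda),\qquad \mathbb E|\delta_{\rm cond}(H)|=O_n(\lambda^n).\;} \tag{18}
$$

Much smaller data sets show the same qualitative behavior. Throughout the window $\lambda^{-1}\ll N\ll\lambda^{-2}$, the mean conditional defect tends to zero while $D_{\rm ord}\to1-\gamma$. Conditioning detects variations of the belt with $H$, and here nearly all values of $H$ distort it in the same way.

## 5. Relevant subsets at finite uncertainty

A small conditional defect might suggest that the calibrated procedure is free of recognizable bias. Buehler's criterion asks for one set of outcomes on which the procedure undercovers by a fixed margin for all parameter values [8, 9]. Ref. [4] proposed a candidate for $N=2$ and left the uniform statement unproved. Its numerical scan supported that candidate at $s=0.05$, $0.10$ and $0.15$, and showed it failing at $s=0.20$.

**Theorem 3.** *For every $N\ge2$, $s>0$, $\tau>0$ and $0<\gamma<1$, there are a set $\mathcal S$ of values of $(m,H)$ and a number $\delta_0>0$ such that the calibrated PPP belt satisfies*

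$$
\boxed{\;\mathbb P_\mu\big(A_A(\mu)\mid\mathcal S\big)\le\gamma-\delta_0\qquad\text{for all }\mu>0.\;} \tag{19}
$$

The proof, in Appendix D, uses the classical duality between betting strategies and priors [10, 11]. The step specific to this model is to exclude every prior by letting $H\to\infty$. The argument is nonconstructive and allows $\mathcal S$ to depend on $m$, so it does not decide the status of the particular candidate of Ref. [4].

## 6. Beyond the untransformed case: arbitrary smooth representations

Let $h\in C^3(0,\infty)$ have nonvanishing derivative, and put $\kappa=h''(1)/h'(1)$. For the Box–Cox family with exponent $p$ [12], $\kappa=p-1$. We consider the two reconstructions of Ref. [4].

The *data-centered* one minimizes $\boldsymbol\delta^{\mathsf T}\widehat V_x^{-1}\boldsymbol\delta$, where $\delta_i(\mu)=[h(x_i)-h(\mu)]/h'(x_i)$. The *model-centered* one assigns to the vector $(h(x_i))$ the normalized Gaussian likelihood with mean $h(\mu)\mathbf 1$ and covariance $h'(\mu)^2[V_{\rm stat}+s^2\mu^2\mathbf 1\mathbf 1^{\mathsf T}]$. In both cases we scan $\mu$ over a fixed compact interval $I\subset(0,\infty)$ with $1$ in its interior. Outcomes with some $x_i\le0$ are rejected.

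**Theorem 4.** *Fix $h$, $I$, $\beta\in(0,1)$ and $M\ge1$. As $\lambda\to0$, uniformly over $2\le N\le M/\lambda$ and over errors with $\max_i\sigma_i^2\le MN\tau^2$,*

$$
\boxed{\;D_{\rm ord}=\Psi\big(\lambda\,\mathbb E|d_1(H)|\big)+o(N\lambda),\;} \tag{20}
$$

*where*

$$
\begin{aligned}
d_1^{\rm dat}(H)&=\Big[\beta+\frac\kappa2(2+\alpha)\Big]H+\frac\kappa2z^2+\beta(z^2-1),\\
d_1^{\rm mod}(H)&=\frac\kappa2\big[2N-z^2-(2+\alpha)H\big].
\end{aligned}\tag{21}
$$

The proof is in Appendix E. The condition on the errors holds whenever their ratios are bounded. Setting $N=2$, $z=1$ and $\kappa=p-1$ returns both Box–Cox coefficients of Ref. [4].

Within the data-centered Box–Cox family, exactly one exponent cancels the coefficient of $H$, namely $p=3\alpha/(2+\alpha)$. For this exponent $D_{\rm ord}\to0$ throughout the range of the theorem. Every other exponent gives a nonzero limit when $N\lambda$ tends to a positive constant. The idea of tuning a Box–Cox exponent against PPP goes back to Oh and Seo [13], who applied it to fitted values.

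## 7. Discussion and implications for experimental practice

**When is the linear estimate adequate?** The quantity to compute is $t=(N-1)s^2/\lambda$. A small normalization uncertainty is not enough: the mismatch is already close to its plateau at $t=1$.

**Which coverage test should be run?** For the PPP construction the informative test comes *before* calibration. By Eq. (17), good coverage at the nominal threshold excludes a large mismatch. By Eq. (18), good coverage after calibration does not, even conditionally on $H$.

**What remains undetermined?** We have not computed $\lambda_0$ or the error constants, and the quoted percentages are values of the limiting formulas. For nonlinear representations our result has an additive error and stops at $N$ of order $1/\lambda$. The cancelling exponent depends on the true value through $\alpha$, and we have not analyzed the effect of estimating it.

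## 8. Conclusions

The first-order ordering discrepancy of a data-centered covariance is the beginning of a curve that can be determined for all $N$. The mean of the ancillary statistic turns the calibrated belt into a one-sided region, and its fluctuations add an overshoot whose largest size is given by Eq. (11). With enough measurements, a fixed fraction of confidence decisions changes however small the uncertainty is, while both calibrated and conditional coverage remain essentially nominal.

## Appendix A. The exact belt and the limiting functions

Throughout the appendices, $\varepsilon=\beta\lambda$. Thus $t=\nu\varepsilon$, $s^2=\lambda\varepsilon$, and $\varepsilon\le s\le\lambda$.

**The exact belt.** Write a candidate value as $1+\lambda u$. Then $q_E=Z^2-\min_uJ(u)$, where

$$
J(u)=\frac{(Z-u)^2}{V(u)}+\log V(u),\qquad V(u)=1+2\varepsilon u+s^2u^2\le(1+s|u|)^2 .
$$

Taking $u=Z$ gives $q_E\ge Z^2-2s|Z|$. For bounded $c$, the set $\{q_E\le c\}$ therefore lies in a fixed bounded range of $Z$. A minimizer $u\ne Z$ satisfies $1+\log(Z-u)^2\le J(u)\le J(0)=Z^2$, so it too is bounded.

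On these bounded ranges $J$ is smooth in $(u,Z,\varepsilon,s^2)$, and equals $(Z-u)^2$ at $\varepsilon=s^2=0$. For small $\lambda$ the minimizer is therefore unique and smooth, and $q_E$ is strictly convex in $Z$. Minimizing

$$
J=(Z-u)^2(1+O(\lambda))+2\varepsilon u+(s^2-2\varepsilon^2)u^2+O(\lambda s^2)
$$

gives $q_E=(Z-\varepsilon)^2+(2\varepsilon^2-s^2)Z^2+O(\lambda s^2)$. For $r$ near $z$, the set $\{q_E\le r^2\}$ is thus an interval with edges $\varepsilon\pm r(1+s^2/2-\varepsilon^2)+O(\lambda s^2)$. Taylor's formula gives

$$
K(x,z+w)=\gamma+2\phi(z)w-z\phi(z)x^2+O(w^2+x^4). \tag{A1}
$$

Consequently the fixed-threshold coverage and the calibrated edges are

$$
\mathbb P(q_E\le z^2)=\gamma+z\phi(z)(s^2-3\varepsilon^2)+O(\lambda s^2),\qquad Z_\pm^E=\varepsilon\pm z+O(s^2). \tag{A2}
$$

**The functions $\Psi$ and $\Theta$.** Implicit differentiation gives $r'(t)=\tanh(t\,r(t))$. Hence $r(t)=z+O(t^2)$, and $t-r(t)$ increases strictly from $-z$ to $-\zeta$. It follows that $\Psi(t)=2\phi(z)t+O(t^2)$, and that $\Psi(t)$ lies between positive multiples of $\min(t,1)$.

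With $\phi_\pm=\phi(t\pm r(t))$, one has for $t>0$

$$
\Psi'(t)=\frac{4\phi_+\phi_-}{\phi_++\phi_-}<\phi_++\phi_-\le2\phi(z).
$$

The last step uses the concavity of $\phi\circ\Phi^{-1}$ and the fact that the two tail probabilities sum to $1-\gamma$.

The integrand in Eq. (9) is at most $\exp[-(z-\zeta)^2/(2\sin^2\theta)]$. Hence $\Theta(b)=O_n(b^n)$ for every $n$.

**The largest $b$.** For $a\le2$, the scale $b$ increases with $\beta\in(0,1]$. At $\beta=1$ its derivative in $a$ has the sign of $2-3a-a^2$, which gives $b_*$. For $a>2$, maximizing over all $\beta>0$ gives $b\le4/\sqrt{27(1+a)}<4/9<b_*$.

## Appendix B. Proof of the uniform ordering law

Put $\eta=\varepsilon H$, so that $k=1+\lambda\eta$ and $\mathbb E\eta=t$. Put also $t'=t+(z^2-1)\varepsilon$. Each moment of $Y=(H-\nu)/\sqrt{2\nu}$ is bounded uniformly in $\nu$. Hence

$$
\mathbb E(\eta-t)^2=2t\varepsilon,\qquad \mathbb E(\eta-t)^{2n}=O_n\big((t\varepsilon)^n\big),\qquad \mathbb E\eta^n=O_n(t^n). \tag{B1}
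$$

By Appendix A, it suffices to prove

$$
D_{\rm ord}=\Psi(t')+\Theta(b)+O\big(\lambda\min(t,1)\big). \tag{B2}
$$

We shall use one averaging estimate. If $|f''(x)|\le C/(1+x)$ for $x\ge0$, the first-order Taylor remainder of $f$ about $t$ is at most

$$
C\int_t^x\frac{x-u}{1+u}\,du\le C\,\frac{(x-t)^2}{1+t}.
$$

Therefore

$$
\mathbb Ef(\eta)=f(t)+O(\lambda). \tag{B3}
$$

### B.1 The two-sided range, $t\le\lambda^{-1/8}$

Here $b^2\le2\beta a=2t\varepsilon$, so $\Theta(b)=O(t^2\varepsilon^2)$ is absorbed by the error in Eq. (B2). We work on the event $\mathcal G=\{\eta\le2t+1\}$. By Eq. (B1), its complement has probability $O_n\big((\lambda\min(t,1))^n\big)$.

The inequality $q_A\le r^2$ reads

$$
(Z-\eta)^2\le r^2k\,(1+\alpha\lambda\eta+2\varepsilon Z+s^2Z^2).
$$

On $\mathcal G$, for $r=O(1+t)$, we have $r^2s^2k=O(\lambda^{7/4})$. The solution is then an interval with the exact edges

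$$
Z_\pm=\frac{\eta+r^2k\varepsilon\pm rk\sqrt{1+\varepsilon\eta-\alpha r^2s^2k}}{1-r^2s^2k}. \tag{B4}
$$

Expanding,

$$
Z_\pm=\eta+r^2\varepsilon\pm r+O\big(\lambda(\eta+\varepsilon)(1+r)^3\big). \tag{B5}
$$

Since $K_x(t,r)=O(t)$ and $K_{xx}=O(1)$, Eqs. (B1) and (B5) give

$$
\mathbb P(q_A\le r^2)=K(t,r)+O\big(\lambda t(1+t)^4\big).
$$

This error is $O(\lambda^{3/8})$. Also $K_r(t,r)\ge\phi(z+\tfrac12)$ when $|r-r(t)|\le\tfrac12$. By monotonicity in $r$, the calibrated threshold $r_A^2$ therefore satisfies

$$
r_A=r(t)+O\big(\lambda t(1+t)^4\big). \tag{B6}
$$

**The case $t\le1$.** Write $r=r(t)$ and $\eta'=\eta+(z^2-1)\varepsilon$. The approximate edges are $\varepsilon+\eta'\pm r+O(\lambda(\eta+t))$, and the exact edges are $\varepsilon\pm z+O(\lambda t)$. The symmetric difference of $[\eta'-r,\eta'+r]$ and $[-z,z]$ has mean length $O(t)$. Removing the common translation $\varepsilon$ thus changes the probabilities of its parts by $O(\lambda t)$. Since $\eta'+r\ge z$,

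$$
\tfrac12D_{\rm ord}=\mathbb E\big[\Phi(\eta'+r)-\Phi(z)\big]+\mathbb E\big[\Phi(-z)-\Phi(\eta'-r)\big]_+-\mathbb E\big[\Phi(\eta'-r)-\Phi(z)\big]_++O(\lambda t).
$$

The first expectation is $\Psi(t')/2+O(t\varepsilon)$, by Eq. (B1) and $r(t')-r(t)=O(t\varepsilon)$.

The second integrand is at most $r-z=O(t^2)$. It vanishes unless $\eta<r-z\le t\tanh r(1)$, which has probability $O(1/\nu)$ by Chebyshev's inequality. Its contribution is $O(t^2/\nu)=O(t\varepsilon)$.

Because $r>t$, the third integrand vanishes unless $\eta-t>1/2$. This has probability $O(t\varepsilon)$, and Eq. (B2) follows.

**The case $1\le t\le\lambda^{-1/8}$.** The approximate edges are now $\eta\pm r(t)+O(\lambda t^5)$. The number $t-r(t)$ lies in $[1-r(1),-\zeta]$, a compact subset of $(-z,z)$. We can therefore fix a small $d>0$ such that, when $|\eta-t|\le d$, the lower edge lies inside $A_E$ and the upper edge exceeds both $Z_+^E$ and $t$.

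The event $|\eta-t|>d$ has probability $O(t^2\varepsilon^2)=O(\lambda)$. The error in the upper edge costs $O(\lambda t^5\phi(t))=O(\lambda)$. Hence

$$
\tfrac12D_{\rm ord}=\mathbb E\,\Phi(\eta+r(t))-\Phi(z)+O(\lambda).
$$

Equation (B3), with $f(x)=\Phi(x+r(t))$, gives $D_{\rm ord}=\Psi(t)+O(\lambda)$. Since $\Psi$ is Lipschitz, Eq. (B2) follows.

### B.2 The one-sided range, $t>\lambda^{-1/8}$

Here $\nu\ge1/\lambda$, and $k$ can be arbitrarily large. We work on the event $\mathcal G'=\{|Z|,|Y|\le\lambda^{-1/16}\}$, whose complement has probability $O_n(\lambda^n)$. On $\mathcal G'$ we have $\eta\ge t/2$ and $Z\le\eta/2$.

Write $q_A=F(m,k)^2/\lambda^2$, where

$$
F(m,k)=\frac{m-k}{\sqrt{k(\alpha k+\beta m^2)}}.
$$

The function $F$ is negative on $\mathcal G'$, so acceptance there means that $F$ is at least some constant. Its derivatives are

$$
F_m=\frac{\sqrt k\,(\alpha+\beta m)}{(\alpha k+\beta m^2)^{3/2}},\qquad kF_k=-gF_m,\qquad g=\frac{m\,[2\alpha+\beta m(1+m/k)]}{2(\alpha+\beta m)}.
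$$

Let $\bar k=1+a$ and $b_0=\sqrt{2\beta a}/(1+a)\le1$. Then $k=\bar k(1+\lambda b_0Y)$ and $g(1,\bar k)=b/b_0\in[\tfrac12,1]$.

Between $(1,\bar k)$ and $(m,k)$, each of the quantities $k$, $\alpha+\beta m$, $\alpha k+\beta m^2$ and $g$ changes by a relative amount $O(\lambda(|Z|+|Y|))$. This holds whatever the size of $\bar k$, and is the source of the uniformity in $N$. The normalized statistic

$$
R(Z,Y)=\frac{F(m,k)-F(1,\bar k)}{\lambda F_m(1,\bar k)}
$$

therefore satisfies, on $\mathcal G'$,

$$
R_Z=1+O\big(\lambda(|Z|+|Y|)\big),\qquad R_Y=-b\,\big[1+O\big(\lambda(|Z|+|Y|)\big)\big]. \tag{B7}
$$

Thus $R=Z-bY+O(\lambda(Z^2+Y^2))$. On $\mathcal G'$, the region $A_A$ coincides with $\{R\ge u\}$ for some constant $u$.

Within $\mathcal G'$, the events $\{R\ge u\}$ and $\{Z-bY\ge u\}$ can differ only where $|Z-bY-u|\le C\lambda(Z^2+Y^2)$. Condition on $Y$ and split into the shells $j\le|Z|<j+1$. This set has conditional probability at most

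$$
\sum_{j\ge0}2C\lambda\big[(j+1)^2+Y^2\big]\phi(j)=O\big(\lambda(1+Y^2)\big).
$$

Hence $\mathbb P\big(A_A\triangle\{Z-bY\ge u\}\big)=O(\lambda)$, whatever the value of $u$.

We next replace $Y$ by a standard normal $Y_0$ independent of $Z$. We use the mean central limit theorem in the following form [14]. If $W_1,\dots,W_\nu$ are i.i.d. with mean zero and variance one, and $f$ is 1-Lipschitz, then

$$
\Big|\mathbb Ef\Big(\nu^{-1/2}\sum_jW_j\Big)-\mathbb Ef(Y_0)\Big|\le\frac{\mathbb E|W_1|^3}{\sqrt\nu}.
$$

The functions $y\mapsto\mathbb P(Z\ge u+by)$ and $y\mapsto\mathbb P(|Z|\le z,\ Z<u+by)$ are $b$-Lipschitz. The replacement thus costs $O(b/\sqrt\nu)=O(s)=O(\lambda)$.

Calibration now forces $u=-\zeta\sqrt{1+b^2}+O(\lambda)$. Together with Eq. (A2), this gives

$$
D_{\rm ord}=2\,\mathbb P(|Z|\le z,\ W<-\zeta)+O(\lambda),\qquad W=\frac{Z-bY_0}{\sqrt{1+b^2}}.
$$

The pair $(Z,W)$ is standard bivariate normal with correlation $\cos(\arctan b)$. At correlation one, the main term equals $2[\Phi(-\zeta)-\Phi(-z)]=1-\gamma$. Plackett's identity [15] states that the derivative of the standard bivariate normal distribution function with respect to the correlation $\rho$ is its density $\phi_2$. The main term is therefore

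$$
1-\gamma+2\int_{\cos(\arctan b)}^1\big[\phi_2(z,\zeta;\rho)-\phi_2(z,-\zeta;\rho)\big]\,d\rho .
$$

The substitution $\rho=\cos\theta$ turns this into $1-\gamma+\Theta(b)$. Since $\Psi(t')=1-\gamma+O(\lambda)$ in this range, Eq. (B2) follows. This proves Theorem 1.

To see that the error order is attained, suppose also that $b\le\lambda$. On $\mathcal G'$ we then have $A_A\setminus A_E=\{Z>Z_+^E\}$. Thus $D_{\rm ord}=1-\gamma-2\phi(z)\beta\lambda+O(\lambda^2)$, whereas $\Psi(t')+\Theta(b)=1-\gamma+O(\lambda^2)$.

## Appendix C. Uniform coverage estimates

**Equation (12).** Suppose $t\le\lambda^{-1/8}$, and put $r=z$ in Eq. (B5). On $\mathcal G$ the edges are $\eta\pm z+O(\lambda(1+\eta))$. The Gaussian density near these edges is $O(1/(1+\eta))$, so the conditional coverage is $K(\eta,z)+O(\lambda)$. Equations (B3) and (A2) give the claim.

If $t>\lambda^{-1/8}$, then on $\mathcal G'$ we have $k(\alpha k+\beta m^2)\le4k^2$, and hence $\sqrt{q_A}\ge\eta/[4(1+\lambda\eta)]>z$. Both $\mathbb P(q_A\le z^2)$ and $K(t,z)$ are then $O(\lambda)$.

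**Equation (13).** Let $t\le1$ and $r=z$. On $\mathcal G$, the interval in Eq. (B4) has center $x=(\eta+z^2\varepsilon)(1+O(\lambda^2))$ and half-width $z+w$, where

$$
w=\frac z2\big[2\lambda\eta+\varepsilon\eta+z^2(s^2+\varepsilon^2)\big]+O\big(\lambda^2(\eta+\varepsilon)^2\big).
$$

We insert these in Eq. (A1) and average using Eq. (B1). The complement of $\mathcal G$ is negligible by the Cauchy–Schwarz inequality. The result is

$$
\frac{\mathbb P(q_A\le z^2)-\gamma}{z\phi(z)}=2\lambda t+\varepsilon t+z^2(s^2+\varepsilon^2)-(t+z^2\varepsilon)^2-2t\varepsilon+O\big(t^2(t+\lambda)^2\big).
$$

Subtracting Eq. (A2), and using $t=\nu\varepsilon$ and $\varepsilon^2=\beta s^2$, gives Eq. (13).

**Equation (15).** Let $\Gamma=\mathbb P(A_A\mid H)$. Since $\mathbb E\Gamma=\gamma$, we have $\mathbb E|\delta_{\rm cond}|\le2\mathbb E|\Gamma-\Gamma_0|$ for any constant $\Gamma_0$.

For $t\le\lambda^{-1/8}$, differentiate Eq. (B4) with respect to $\eta$ at $r=r_A$. On $\mathcal G$ the center has derivative $O(1)$, and the half-width has derivative $O(\lambda(1+t))$. As $K_x(x,r)=O(\min(1,|x|))$, we obtain $d\Gamma/d\eta=O(\eta+\lambda)$ when $t\le1$, and $d\Gamma/d\eta=O(1)$ otherwise. Take for $\Gamma_0$ the value at $\eta=t$. Equation (B1) and the Cauchy–Schwarz inequality give

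$$
\mathbb E|\Gamma-\Gamma_0|=O\big(\min(1,t+\lambda)\sqrt{t\varepsilon}\big)+O_n(\lambda^n).
$$

Here $a=\lambda t\le1$, so $\sqrt{t\varepsilon}=O(b)$.

For $t>\lambda^{-1/8}$, take $\Gamma_0=\mathbb P(|Z|\le\lambda^{-1/16},\ R(Z,0)\ge u)$. On $\mathcal G'$, Eq. (B7) gives $R_Z\ge1/2$ and $|R(Z,Y)-R(Z,0)|\le2b|Y|$. For $|Y|\le\lambda^{-1/16}$ it follows that $|\Gamma-\Gamma_0|=O(b|Y|)+O_n(\lambda^n)$. Averaging completes the proof of Theorem 2.

**Blind points and Eq. (17).** For $\nu\ge2$ we have $\Lambda_\nu-(2\nu+z^2-1)\ge z^4+2z^2>0$. For $\nu=1$ the same difference is $z^4-2$. Since $\beta_\nu\to0$ as $\nu\to\infty$, the values $\beta_\nu<1$ are bounded away from one.

Put $t_\nu=\nu\beta_\nu\lambda$, which lies between positive multiples of $\lambda$. Equation (13) becomes

$$
\frac{D_{\rm fix}}{z\phi(z)\,t}=\frac{\Lambda_\nu}{\nu^2}(t_\nu-t)+O\big((t+\lambda)^2\big),\qquad \frac{\Lambda_\nu}{\nu^2}\ge1.
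$$

For $t$ below a small constant $t_0$, the remainder is at most $\tfrac12|t-t_\nu|+O(\lambda^2)$. In that range $D_{\rm fix}$ has the sign of $t_\nu-t$ whenever $|t-t_\nu|>C\lambda^2$. For $t\ge t_0$, Eq. (12) bounds $D_{\rm fix}$ above by a negative constant.

The function $D_{\rm fix}$ is continuous in $\beta$, because both statistics are continuous in $\beta$ and neither has an atom at $z^2$. A zero therefore exists when $\beta_\nu<1$, and every zero has $t=t_\nu+O(\lambda^2)$. Theorem 1 now gives Eq. (16).

The same estimates show that $|D_{\rm fix}|$ is at least a constant times $\min(t,1)^2$ when $t\ge2t_\nu$. Since $D_{\rm ord}=O(\min(t,1))$, Eq. (17) follows.

## Appendix D. Existence of a relevant subset

Choose units with $\tau=1$, and realize all parameter values on one probability space through $m_\mu=\mu+\sqrt{1+s^2\mu^2}\,Z$. Let $q_\mu$ be Eq. (4) evaluated at $m=m_\mu$. As $\mu\to\infty$, almost surely

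$$
q_\mu\to q_\infty=\frac{(1+sZ-k)^2}{ks^2(1+sZ)^2},\qquad m_\mu\to m_\infty={\rm sign}(1+sZ)\cdot\infty .
$$

For each $\mu\in[0,\infty]$, the statistic $q_\mu$ is a nonconstant rational function of $(Z,H)$. Its law has no atoms, and its support is an interval. Its $\gamma$-quantile $c(\mu)>0$ is therefore continuous on $[0,\infty]$. It follows that $\chi_\mu=\mathbf 1\{q_\mu\le c(\mu)\}-\gamma$ is continuous in $\mu$ in the $L^1$ norm.

On the compact space $\Omega=[-\infty,\infty]\times[0,\infty]$, define signed measures by $G_\mu(\psi)=\mathbb E[\chi_\mu\,\psi(m_\mu,H)]$. They depend weak-$*$ continuously on $\mu$. Their mixtures $\int G_\mu\,d\pi$, over probability measures $\pi$ on $[0,\infty]$, form a weak-$*$ compact convex set.

**No mixture vanishes.** Suppose that $\int G_\mu\,d\pi=0$. The measure $G_\infty$ is concentrated on $m=\pm\infty$, where the others have no mass. It is nonzero, since $\mathbb E[\chi_\infty\mid H]\to-\gamma$ as $H\to\infty$. Hence $\pi(\{\infty\})=0$.

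Let $f_\mu$ be the density of $m_\mu$. For almost every $(m,k)$,

$$
\int\big[\mathbf 1\{q_A(\mu;m,k)\le c(\mu)\}-\gamma\big]f_\mu(m)\,d\pi(\mu)=0 .
$$

By Fubini's theorem this holds, for almost every $m$, along a fixed sequence $k\to\infty$. For $m>0$, Eq. (4) tends to $\mu^2$, and it does so from below when $\mu>0$. As $c(0)>0$, the indicator tends to that of $B=\{\mu:\mu^2\le c(\mu)\}$. Dominated convergence gives

$$
\int f_\mu(m)\,d\varsigma(\mu)=0\quad\text{for almost every }m>0,\qquad \varsigma=(\mathbf 1_B-\gamma)\,\pi .
$$

The left side is the convolution of $\phi$ with the finite signed measure $\Xi=\int{\rm Law}\big(\mu(1+s\xi)\big)\,d\varsigma(\mu)$. It is analytic in $m$, so it vanishes identically. Taking Fourier transforms gives $\Xi=0$.

In particular $\varsigma(\{0\})=\Xi(\{0\})=0$. For real $\theta$ we also have

$$
0=\int_{x\ne0}|x|^{i\theta}\,d\Xi=\mathbb E|1+s\xi|^{i\theta}\int_{(0,\infty)}\mu^{i\theta}\,d\varsigma .
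$$

The first factor is analytic for $|{\rm Im}\,\theta|<1$ and equals one at the origin, so its zeros are isolated. The second factor is continuous, and hence vanishes everywhere. Fourier uniqueness in the variable $\log\mu$ gives $\varsigma=0$. This contradicts $|\varsigma|\ge\min(\gamma,1-\gamma)\,\pi$.

**From separation to a subset.** The Hahn–Banach theorem now supplies $\psi\in C(\Omega)$ and $\delta_0>0$ with $G_\mu(\psi)\le-2\delta_0$ for all $\mu$. Since $G_\mu(1)=0$, we may shift and rescale $\psi$, adjusting $\delta_0$, so that $0\le\psi\le1$. Let

$$
\mathcal S_n=\{(m,H):{\rm frac}(nH)<\psi(m,H)\}.
$$

We claim that, for large $n$, $\mathbb E[\chi_\mu\mathbf 1_{\mathcal S_n}(m_\mu,H)]\le-\delta_0$ for every finite $\mu$. Otherwise there are violations along sequences $n_j\to\infty$ and $\mu_j\to\mu\in[0,\infty]$.

By the Riemann–Lebesgue lemma, $(Z,H,{\rm frac}(n_jH))$ converges in law to $(Z,H,U)$, with $U$ uniform on $[0,1]$ and independent of $(Z,H)$. Moreover, $\chi_{\mu_j}$ and $\psi(m_{\mu_j},H)$ converge in probability to $\chi_\mu$ and $\psi(m_\mu,H)$, which are almost everywhere continuous functions of $(Z,H)$. The expectations therefore converge to

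$$
\mathbb E\big[\chi_\mu\mathbf 1\{U<\psi(m_\mu,H)\}\big]=G_\mu(\psi)\le-2\delta_0,
$$

a contradiction. The claim forces $\mathbb P_\mu(\mathcal S_n)>0$, and division by this probability proves Theorem 3.

## Appendix E. Transformed Gaussian likelihoods

An affine change of $h$ affects neither reconstruction, so assume $h(1)=0$ and $h'(1)=1$. Constants may now depend on $h,I,\beta,M$. Put $L=\log(1/\lambda)$ and $\Delta=N^{3/2}\lambda^2$. The symbol $\tilde O$ denotes a deterministic bound up to a fixed power of $L$. Since $N\le M/\lambda$, we have $\tilde O(\Delta)=o(N\lambda)$.

We work on the event where $|Z|\le L$ and $|x_i-m|\le L\sigma_i$ for all $i$. Its complement has probability at most $2(N+1)e^{-L^2/2}=o(\lambda)$. Write $\langle f\rangle=\tau^2\sum_if_i/\sigma_i^2$ and $y_i=x_i-1$. On this event $H=\tilde O(N)$, $y_i=\tilde O(\sqrt N\lambda)$, and

$$
\langle y\rangle=\lambda Z,\qquad S\equiv\langle y^2\rangle=\lambda^2(\alpha H+Z^2),\qquad \langle|y|^3\rangle=\tilde O(\lambda\Delta).
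$$

We show that both statistics have the form

$$
q_A=\Big\{Z-\lambda\big[\beta+d_1(H)+g_0(Z^2-z^2)\big]\Big\}^2+\tilde O(\Delta) \tag{E1}
$$

for a constant $g_0$.

**Data-centered reconstruction.** We have $\delta_i(\mu)=\delta_i-h(\mu)e_i$, where

$$
e_i=\frac1{h'(x_i)}=1-\kappa y_i+O(y_i^2),\qquad \delta_i=y_i-\frac\kappa2y_i^2+O(|y_i|^3).
$$

By the Sherman–Morrison identity,

$$
[f,g]\equiv\tau^2f^{\mathsf T}\widehat V_x^{-1}g=\langle fg\rangle-\frac{\beta\langle fx\rangle\langle gx\rangle}{\alpha+\beta\langle x^2\rangle}.
$$

Up to $\tilde O(\lambda\Delta)$,

$$
\langle e\delta\rangle=\lambda Z-\tfrac32\kappa S,\qquad \langle x\delta\rangle=\lambda Z+(1-\tfrac12\kappa)S.
$$

Up to $O(S)$,

$$
\langle ex\rangle=1+(1-\kappa)\lambda Z,\qquad \langle e^2\rangle=1-2\kappa\lambda Z,\qquad \langle x^2\rangle=1+2\lambda Z.
$$

Substitution gives

$$
\begin{aligned}
{}[e,\delta]&=\alpha\lambda\Big\{Z-\lambda\big[\beta+\tfrac\kappa2(2+\alpha)\big]H-\lambda\big(2\beta+\tfrac32\kappa\big)Z^2+\tilde O(\Delta)\Big\},\\
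{}[e,e]&=\alpha\big\{1-2\lambda(\beta+\kappa)Z+\tilde O(\Delta)\big\}.
\end{aligned}
$$

The minimum is at $h(\mu)=[e,\delta]/[e,e]=\tilde O(\lambda)$, which lies in $h(I)$. Thus $q_A=[e,\delta]^2/(\alpha\lambda^2[e,e])$. This is Eq. (E1) with $g_0=\beta+\kappa/2$.

**Model-centered reconstruction.** Define

$$
\begin{aligned}
Z'&=\langle h(x)\rangle/\lambda=Z+\tfrac\kappa2\lambda(\alpha H+Z^2)+\tilde O(\Delta),\\
R_h&=\big(\langle h(x)^2\rangle-\langle h(x)\rangle^2\big)/\tau^2=H+\tilde O(\Delta/\lambda).
\end{aligned}
$$

Up to a constant, minus twice the log likelihood is

$$
\frac{R_h}{h'(\mu)^2}+\frac{(\lambda Z'-h(\mu))^2}{h'(\mu)^2v(\mu)}+2N\log h'(\mu)+\log v(\mu).
$$

In the coordinate $u=h(\mu)/\lambda$, and up to another constant, this equals

$$
w(u)(Z'-u)^2+2\ell u+\tilde O(N\lambda^2)\,u^2,\qquad \ell=\lambda[\beta+\kappa(N-R_h)],
$$

uniformly on $I$. Here $w(u)=1+O(\lambda|u|)$ is bounded below by a positive constant, and $\ell=\tilde O(N\lambda)$.

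Comparison with the value $Z'^2$ at $u=0$ shows that every minimizer is $\tilde O(1)$. The minimum is therefore $2\ell Z'-\ell^2+\tilde O(\lambda\ell^2+N\lambda^2)$. Hence $q_A=(Z'-\ell)^2+\tilde O(\Delta)$, which is Eq. (E1) with $g_0=-\kappa/2$.

**Calibration.** Let $r$ range over a compact subset of $(0,\infty)$, and put $x_r=\lambda[\beta+d_1(H)+g_0(r^2-z^2)]$. If $T$ denotes the expression in braces in Eq. (E1), then

$$
T\mp r=(Z-x_r\mp r)\big(1+\tilde O(\lambda)\big)+\tilde O(N\lambda^2).
$$

Since $Z$ is independent of $H$, the events $\{q_A\le r^2\}$ and $\{|Z-x_r|\le r\}$ differ by probability $o(N\lambda)$, uniformly in $r$. By passing to subsequences, it suffices to prove Eq. (20) when $N\lambda$ converges.

Suppose first that $N\lambda\to0$. Then $\mathbb EK(x_r,r)=K(0,r)+O(N^2\lambda^2)$, so $r_A=z+o(N\lambda)$. By Eq. (A2), both edges are displaced from the exact ones by $\lambda d_1(H)+o(N\lambda)$. Therefore $D_{\rm ord}=2\phi(z)\lambda\,\mathbb E|d_1(H)|+o(N\lambda)$, which is Eq. (20).

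Suppose instead that $N\lambda$ has a positive limit. Then $H/N\to1$ in $L^1$, so $\lambda d_1(H)$ converges in $L^1$ to a constant $x_0$. It follows that $r_A\to r(|x_0|)$. Hence $D_{\rm ord}$ tends to the Gaussian mass of

$$
\big[x_0-r(|x_0|),\,x_0+r(|x_0|)\big]\ \triangle\ [-z,z],
$$

which is $\Psi(|x_0|)$. This proves Theorem 4.
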